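# Exact Euclidean Dimensions for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Euclidean dimension of a Bayesian network is the least dimension of an inner product space in which all its two-label decisions become linear. For unconstrained Boolean networks, Nakamura, Schmitt, Schmitt, and Simon determined it up to a factor of 2. We show that their upper bound is the exact value of both the Euclidean and the VC dimension whenever the nodes of the moral graph cannot be covered by two cliques. This includes every network with $n$ nodes and treewidth below $n/2-1$, a threshold that is optimal up to an additive constant. The result holds for arbitrary finite alphabets. If every node takes at least three values, the same formula holds as soon as there are three maximal families, and two do not suffice. For any network with $r\ge2$ maximal families, the relative error of the formula is at most $1/(2^r+2)$. Finally, we determine both dimensions of every unconstrained Boolean network up to a factor of $10/9$.

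**Keywords:** Bayesian network, Euclidean dimension, VC dimension, moral graph, log-linear model

## 1 Introduction

A class of decision functions can be handled by linear methods once it has been embedded into an inner product space. The least dimension that permits such an embedding is called the Euclidean dimension of the class. It is at least the Vapnik-Chervonenkis (VC) dimension, which governs the number of examples needed for learning.

A Bayesian network $\mathcal N$ gives rise to such a class: one takes two distributions that factor according to $\mathcal N$ and labels each point by the one under which it is more likely. Nakamura et al. (2005) proved that an unconstrained network with Boolean nodes and parent sets $P_1,\dots,P_n$ satisfies

$$\sum_{i=1}^n2^{|P_i|}\;\le\;\mathrm{VCdim}(\mathcal N)\;\le\;\mathrm{Edim}(\mathcal N)\;\le\;\Bigl|\bigcup_{i=1}^n2^{P_i\cup\{i\}}\Bigr|. \tag{1}$$

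The two ends differ by a factor of at most 2, and the ratio comes close to 2 when nodes have many unrelated parents. The authors also asked what happens for multi-valued nodes. We write $D(\mathcal N)$ for the right-hand side of (1) and for its natural extension to larger alphabets.

In this article we close the gap for all networks outside a narrow class. The *family* of a node consists of the node and its parents. We call a node a *head* if its family is maximal under inclusion. Our main result, Theorem 3, states that

$$\mathrm{VCdim}(\mathcal N)=\mathrm{Edim}(\mathcal N)=D(\mathcal N)$$

in each of three situations: some head lies outside the family of the last node; two nodes outside that family belong to no common family; or there are at least three heads and all nodes take at least three values. In particular, equality holds for every network whose moral graph has treewidth below $n/2-1$, whatever its size and its degrees.

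Some hypothesis is needed. We construct networks with two heads, arbitrary alphabets, and treewidth $\lfloor n/2\rfloor+1$ for which $\mathrm{Edim}(\mathcal N)<D(\mathcal N)$. Over the Boolean domain, we obtain strict inequality with any prescribed number of heads. For the networks not covered by Theorem 3 we do not find the exact value in general, but we come close. With $r\ge2$ heads, both dimensions are at least $(1-1/(2^r+2))D(\mathcal N)$ (Theorem 4). After correcting $D(\mathcal N)$ for two special shapes, we replace the factor 2 in (1) by $10/9$ for all Boolean networks (Theorem 5).

Exact values were previously known for particular structures. Nakamura et al. (2005) found them for the Naïve Bayes network and a bipartite generalization of it. Yang and Wu (2009) treated fully connected and almost fully connected Boolean networks and certain extensions of these by one node. Yang and Wu (2012) treated multi-valued networks without V-structures, that is, without nonadjacent parents of a common child. Varando et al. (2015) represented Bayesian network classifiers by polynomials and proved a converse, again in the absence of V-structures. Li and Yang (2018) determined both dimensions for discrete Markov networks and derived an upper bound for general Bayesian networks. Our results allow V-structures, and the proofs do not rely on these works.

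The difficulty with V-structures is that the log-likelihood ratios fill only a nonconvex part of their linear span. We look for interior points of this part that vanish on a large set, and perturb them on that set. The perturbation is the familiar composition of covectors in oriented matroids (Björner et al., 1999). We also use rapidly growing weights, as in the decision list construction of Nakamura et al. (2005). The main work lies in finding suitable zero sets.

Section 2 fixes the notation. Section 3 gives upper bounds below $D(\mathcal N)$ for special networks. Section 4 contains the lower bounds and the exact values. The factor $10/9$ is obtained in Section 5, and Section 6 lists open problems.

## 2 Preliminaries

Section 2.1 recalls the two dimensions, Section 2.2 defines the networks, and Section 2.3 describes their log-likelihood ratios. We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1[\cdot]$ for indicators.

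### 2.1 Concept Classes and Their Dimensions

A *concept class* $\mathcal C$ is a set of functions from a finite set $X$ to $\{-1,1\}$. It *shatters* $S\subseteq X$ if it induces all sign patterns on $S$, and $\mathrm{VCdim}(\mathcal C)$ is the largest size of a shattered set. Put $\mathrm{sign}(t)=1$ for $t\ge0$ and $\mathrm{sign}(t)=-1$ for $t<0$.

**Definition 1.** $\mathrm{Edim}(\mathcal C)$ is the least dimension of a linear space $W$ of real functions on $X$ such that $\mathcal C\subseteq\{\mathrm{sign}\circ f: f\in W\}$.

Choosing a basis of $W$ shows that this agrees with the definition by inner products. By Dudley (1978), $\mathrm{VCdim}(\mathcal C)\le\mathrm{Edim}(\mathcal C)$.

A set of real functions *strictly shatters* $S$ if, for every $\sigma\in\{-1,1\}^S$, it contains some $f$ with $\sigma(x)f(x)>0$ for all $x\in S$. For $S=\emptyset$ this means that the set of functions is nonempty. A linear space of dimension $d$ induces all real functions on some set of $d$ points. Hence each of its dense subsets strictly shatters $d$ points, and no more.

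### 2.2 Bayesian Networks

**Definition 2.** A *network* $\mathcal N$ has nodes $1,\dots,n$. Node $i$ has a parent set $P_i\subseteq[i-1]$ and an alphabet $X_i=\{0,\dots,k_i-1\}$ with $k_i\ge2$. Its distributions are the products $P(x)=\prod_ip_i(x_i\mid x_{P_i})$ of arbitrary positive conditional probabilities. Its concept class consists of the functions $\mathrm{sign}(\log(P/Q))$, where $P$ and $Q$ are such distributions. The network is *Boolean* if all $k_i=2$.

Thus all our networks are unconstrained. We write $\mathrm{VCdim}(\mathcal N)$ and $\mathrm{Edim}(\mathcal N)$ for the dimensions of the concept class. Put $X_F=\prod_{i\in F}X_i$ and $X=X_{[n]}$, and abbreviate

$$\bar x_i=\min(x_i,1),\qquad\hat x_i=\min(x_i,2).$$

The family of $i$ is $\mathrm{fa}(i)=P_i\cup\{i\}$. We list the maximal families as $F_1,\dots,F_r$ in such a way that their heads $h_j=\max F_j$ decrease. In particular, $F_1=\mathrm{fa}(n)$. In the *moral graph*, two nodes are adjacent if some family contains both.

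### 2.3 Function Spaces and Scores

Let $L(F)$ be the space of real functions on $X$ that depend only on $x_F$. Define

$$V(\mathcal N)=\sum_{j=1}^rL(F_j),\qquad D(\mathcal N)=\dim V(\mathcal N).$$

For $a\in X$, let $M_a(x)=\prod_{i:a_i\ne0}\mathbf 1[x_i=a_i]$. The monomials $M_a$ for which the support of $a$ lies in $F$ form a basis of $L(F)$. This gives the standard dimension formula for hierarchical log-linear models,

$$D(\mathcal N)=\sum_T\prod_{i\in T}(k_i-1),$$

where $T$ ranges over the sets contained in some family. For Boolean networks it is the right-hand side of (1).

Let $\partial_if=f|_{x_i=1}-f|_{x_i=0}$ and $\partial_R=\prod_{i\in R}\partial_i$. We use three elementary facts.

**Fact 1.** The operator $\partial_R$ maps $L(F)$ into itself, and annihilates it unless $R\subseteq F$. The same holds for differences taken between other pairs of values.

**Fact 2.** We have $L(G)\cap\sum_jL(F_j)=\sum_jL(G\cap F_j)$ for arbitrary sets $G,F_j$. To see this, set the variables outside $G$ to 0.

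**Fact 3.** List the monomials of a space $\sum_jL(F_j)$ as $M_{a^1}=1,M_{a^2},\dots,M_{a^m}$ by nondecreasing support size. Then $M_{a^i}(a^i)=1$, and $M_{a^l}(a^i)=0$ for $l>i$.

**Definition 3.** An *$i$-line* is a subset of $X$ obtained by fixing all variables except $x_i$. A function $g$ is *balanced at $i$* if $\min g\le0\le\max g$ on every $i$-line. It is *strictly balanced at $i$* if all these inequalities are strict. A *score* of $\mathcal N$ is a sum $\sum_{i=1}^ng_i$ in which $g_i\in L(\mathrm{fa}(i))$ is balanced at $i$.

For $i\in F$, the functions strictly balanced at $i$ form an open subset of $L(F)$, and its closure consists of the balanced ones. The next statement extends Lemma 2 of Nakamura et al. (2005) to arbitrary alphabets.

**Lemma 1.** *Every function $\log(P/Q)$ is a score. Every set strictly shattered by the scores is shattered by the concept class of $\mathcal N$.*

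*Proof.* One probability vector cannot exceed another in every coordinate, so $\log(p_i/q_i)$ is balanced at $i$. Conversely, let $g_i\in L(\mathrm{fa}(i))$ be strictly balanced. For each value of $x_{P_i}$, the number 1 lies strictly between the extreme values of $e^{g_i}$. Hence some positive probability vector $q_i$ satisfies $\sum_{x_i}q_ie^{g_i}=1$, and $p_i=q_ie^{g_i}$ gives $g_i=\log(p_i/q_i)$. The functions $\log(P/Q)$ are therefore dense in the set of scores. □

## 3 Upper Bounds on the Euclidean Dimension

All scores lie in $V(\mathcal N)$, which gives the known bound

$$\mathrm{Edim}(\mathcal N)\le D(\mathcal N). \tag{2}$$

In this section we improve it for two kinds of networks. They mark the limits of the exact results in Section 4, and the first kind is needed again in Section 5.

Suppose that a node $z\ge2$ has $P_z=[z-1]$. Let $[z-1]$ be partitioned into sets $I$ and $Y$, where $I$ is contained in every maximal family. Put

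$$L_0=\sum_{i<z}L(I\cap\mathrm{fa}(i)),\qquad\Phi_a=\{x:x_I=a,\ x_Y=0\}\quad(a\in X_I).$$

We consider the following property.

**(A)** For every nowhere vanishing $f\in V(\mathcal N)$, every $a\in X_I$, $x^*\in\Phi_a$, and $\Lambda>0$, there is a nowhere vanishing $f'\in V(\mathcal N)$ with the same signs as $f$ such that $|f'(x^*)|>\Lambda|f'(x)|$ for all $x\in\Phi_a$ with $f(x)f(x^*)<0$.

**Lemma 2.** *If (A) holds, then $\mathrm{Edim}(\mathcal N)\le D(\mathcal N)-|X_I|+\dim L_0$.*

*Proof.* Define $\lambda:V(\mathcal N)\to L(I)$ by $(\lambda f)(a)=\sum_{x\in\Phi_a}f(x)$. This map is onto because $L(I)\subseteq V(\mathcal N)$. So $W=\lambda^{-1}(L_0)$ has the stated dimension.

Let $f=\log(P/Q)=\sum_ig_i$ with $g_i=\log(p_i/q_i)$, and put $\ell=\sum_{i<z}g_i|_{x_Y=0}\in L_0$. Within $\Phi_a$ we can choose $x_z,\dots,x_n$ one after another so that $g_z,\dots,g_n$ are all nonnegative, or so that they are all nonpositive. Thus

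$$\min_{\Phi_a}f\le\ell(a)\le\max_{\Phi_a}f.$$

Add the same small positive constant to $f$ and $\ell$. This preserves the concept and makes both functions nowhere zero.

Each $\Phi_a$ now contains a point at which $f$ has the sign of $\ell(a)$. Apply (A) at this point with $\Lambda=|\Phi_a|$, and multiply the result by a positive constant. We obtain $f_a\in V(\mathcal N)$ with the signs of $f$ and with $(\lambda f_a)(a)=\ell(a)$. Since $I$ lies in every maximal family, the function $\sum_a\mathbf 1[x_I=a]f_a$ belongs to $V(\mathcal N)$. It has the signs of $f$, and $\lambda$ maps it to $\ell$, so it belongs to $W$. □

**Theorem 1.** *Suppose that the maximal families of $\mathcal N$ are $[z]$ and $[n]\setminus Y$, where $z<n$ and $\emptyset\ne Y\subseteq[z-1]$. With $I=[z-1]\setminus Y$,*

$$\mathrm{Edim}(\mathcal N)\le D(\mathcal N)-|X_I|+\dim L_0.$$

*Proof.* We verify (A). Write $f=g-g'$ with $g=f|_{x_Y=0}\in L([n]\setminus Y)$. Then $g'\in L([z])$, and $g'$ vanishes on $\Phi_a$. For a strictly increasing $\tau:\mathbb R\to\mathbb R$ with $\tau(0)=0$, the function $f'=\tau\circ g-\tau\circ g'$ lies in $V(\mathcal N)$, has the signs of $f$, and equals $\tau\circ f$ on $\Phi_a$. Give $\tau$ a large slope on the half-line containing $f(x^*)$, and slope 1 on the other half-line. □

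**Example 1.** Let $n\ge5$, $z=\lceil(n+3)/2\rceil$, and $Y=\{3,\dots,z-1\}$. Let the nodes below $z$ have no parents, let $P_z=[z-1]$, and let $P_i=[i-1]\setminus Y$ for $i>z$. Then $I=\{1,2\}$, and for all alphabets

$$\mathrm{Edim}(\mathcal N)\le D(\mathcal N)-(k_1-1)(k_2-1)<D(\mathcal N).$$

The two maximal families have sizes $z$ and $n-z+3$, so the moral graph has treewidth $\lfloor n/2\rfloor+1$.

The second construction has arbitrarily many maximal families. They form an iterated Lawrence lifting, an operation studied for hierarchical models by Bernstein and Sullivant (2017).

**Theorem 2.** *For $p,r\ge1$, let $\mathcal N_{p,r}$ be the following Boolean network. Its parentless nodes are a set $I$ of size $p$ and nodes $y_2,\dots,y_r$. They are followed by nodes $z_1,\dots,z_r$. The parents of $z_1$ are all earlier nodes, and for $j\ge2$ the parents of $z_j$ are all earlier nodes except $y_j$. Then $\mathcal N_{p,r}$ has $r$ maximal families, $D(\mathcal N_{p,r})=2^p(4^r+2)/3$, and*

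$$\mathrm{Edim}(\mathcal N_{p,r})\le D(\mathcal N_{p,r})-2^p+p+1.$$

*Proof.* For $i<j$, the node $y_j$ lies in $\mathrm{fa}(z_i)$ but not in $\mathrm{fa}(z_j)$. Hence the heads are $z_1,\dots,z_r$. The space $V(\mathcal N_{p,1})$ contains all functions of $p+1$ variables. For $r\ge2$, the elements of $V(\mathcal N_{p,r})$ are uniquely written as

$$f=g+x_{y_r}d,$$

where $d\in V(\mathcal N_{p,r-1})$ and $g$ is an arbitrary function of the $p+2r-2$ variables other than $x_{y_r}$. The formula for $D$ follows.

We apply Lemma 2 with $z=z_1$ and $Y=\{y_2,\dots,y_r\}$, so that $\dim L_0=p+1$. Property (A) is trivial for $r=1$, and we proceed by induction. We may assume that $f(x^*)>0$ and, after a small perturbation, that $d$ is nowhere zero.

If $d(x^*)>0$, put $d'=d$. Otherwise the induction hypothesis gives $d'$ with the signs of $d$ such that $|d'(x^*)|>\Lambda\max(d'(x),0)$ for all $x\in\Phi_a$. We seek $f'=g'+x_{y_r}d'$. The values of $g'$ can be chosen independently of each other. The requirement that $g'$ and $g'+d'$ have the signs of $g$ and $g+d$ confines each value to a nonempty open interval.

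At $x^*$, this interval is unbounded above, or else $d(x^*)<0$ and the interval is $(0,|d'(x^*)|)$. At a point $x\in\Phi_a$ with $f(x)<0$, the interval contains numbers of absolute value below $\max(d'(x),0)+\varepsilon$ for every $\varepsilon>0$. Since $f'=g'$ on $\Phi_a$, suitable choices give (A). □

## 4 Lower Bounds via Zero Sets

Section 4.1 develops the method. Sections 4.2 to 4.4 apply it to three different zero sets, and Section 4.5 collects the main results.

### 4.1 Systems and Their Defects

Our induction passes through objects slightly more general than networks.

**Definition 4.** A *system* is a nonempty list $\mathcal S=(F_1,\dots,F_r)$ of subsets of $[n]$, none contained in another, whose *heads* $h_j=\max F_j$ satisfy $h_1>\dots>h_r$. The last member may be declared *free*. A single free member is allowed to be empty. Put $V(\mathcal S)=\sum_jL(F_j)$.

A function is *admissible* if it can be written as $\sum_jg_j$ with $g_j\in L(F_j)$, where $g_j$ is balanced at $h_j$ unless $F_j$ is free. It is *strictly admissible* if the same holds with strict balance. The *defect* $\delta(\mathcal S)\ge0$ is $\dim V(\mathcal S)$ minus the largest size of a set strictly shattered by the admissible functions.

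The strictly admissible functions are dense among the admissible ones. They form an open subset of $V(\mathcal S)$, since a linear surjection is an open map.

The maximal families of a network form a system $\mathcal S_{\mathcal N}$ without a free member. Its admissible functions are scores, so Lemma 1 gives

$$\mathrm{VCdim}(\mathcal N)\ge D(\mathcal N)-\delta(\mathcal S_{\mathcal N}). \tag{3}$$

For $Z\subseteq X$, let $U(Z)$ be the space of functions in $V(\mathcal S)$ that vanish on $Z$.

**Lemma 3.** *If the strictly admissible functions in $U(Z)$ strictly shatter a set $S$, then $\delta(\mathcal S)\le\dim U(Z)-|S|$. In particular, $\delta(\mathcal S)=0$ if they are dense in $U(Z)$.*

*Proof.* The restriction of $V(\mathcal S)$ to $Z$ has dimension $\dim V(\mathcal S)-\dim U(Z)$. Choose $S'\subseteq Z$ of this size on which $V(\mathcal S)$ induces all functions. Note that $S$ is disjoint from $Z$. Given signs on $S\cup S'$, realize those on $S$ by a strictly admissible $f\in U(Z)$, and those on $S'$ by some $f'\in V(\mathcal S)$. For small $\varepsilon>0$, the function $f+\varepsilon f'$ is admissible and realizes all of them. □

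The next lemma allows most summands of a strictly admissible function to start out as zero.

**Lemma 4.** *Let $f=\sum_jg_j$ with $g_j\in L(F_j)$. Suppose that each member $F_j$ that is not free satisfies one of the following conditions.*

1. *The function $g_j$ is strictly balanced at $h_j$.*
2. *The head $h_j$ lies in an earlier member, and on each $h_j$-line, $g_j$ vanishes identically or takes both a positive and a negative value.*

*Then $f$ is strictly admissible.*

*Proof.* Treat the members in order. In the second case, choose $i<j$ with $h_j\in F_i$. Then $g_i$ is already strictly balanced. Add $\varepsilon(\bar x_{h_j}-\frac12)$ to $g_j$ and subtract it from $g_i$. For small $\varepsilon>0$, both summands are strictly balanced afterwards. □

**Lemma 5.** *Let $r\ge2$ and $h=h_1$. Let $\eta:X\to\{0,1\}$ be independent of $x_h$ and take both values for each fixed value of $x_{F_1}$. Then every $f\in V(\mathcal S)$ that vanishes on $\{\bar x_h=\eta\}$ has the form $(\bar x_h-\eta)s$ with $s\in L(F_1\setminus\{h\})$.*

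*Proof.* Write $f=G-H$ with $H=-f|_{x_h=0}$. Only $F_1$ contains $h$, so $G\in L(F_1)$, and $G$ vanishes for $x_h=0$. Where $\eta=0$, we have $H=0$. Where $\eta=1$, we have $H=G$ for every nonzero value of $x_h$. The latter case occurs for each $x_{F_1}$. Hence $G=\bar x_hs$ with $s=G|_{x_h=1}$, and $H=\eta s$. □

### 4.2 Reduction to a Shorter System

Call a member *terminal* if it is not free and its head lies in no other member.

**Lemma 6.** *A system with at least two terminal members has defect 0.*

*Proof.* Let $J$ index the terminal members, and let $Z$ be the set on which all $\bar x_{h_j}$, $j\in J$, agree. Write $f\in U(Z)$ as $f_0+\sum_{j\in J}f_j$, where $f_0$ depends on none of these heads and $f_j\in L(F_j)$ vanishes for $x_{h_j}=0$.

Setting these heads to 0 shows that $f_0=0$. Varying them over their nonzero values shows that $f_j=\bar x_{h_j}s_j$, where $s_j\in L(F_j\setminus\{h_j\})$ and $\sum_js_j=0$. Thus

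$$f=\sum_{j\in J}(\bar x_{h_j}-\tfrac12)s_j.$$

Adding small constants with sum 0 to the $s_j$ keeps $f$ in $U(Z)$ and can make every $s_j$ nowhere zero. Then $f$ is strictly admissible by Lemma 4. Now apply Lemma 3. □

For a system with $r\ge2$ we define a shorter system $\mathcal S'$. Let $q$ be the least index $j<r$ with $h_j\notin F_1$, and let $q=r$ if there is none. Put

$$R=F_q\setminus F_1\neq\emptyset,\qquad J=\{j:R\subseteq F_j\},\qquad G_j=F_j\cap F_1.$$

We have $q\in J\subseteq\{2,\dots,q\}$, because $h_q\in R$ if $q<r$. For $j\in J\setminus\{q\}$, the largest element of $G_j$ is $h_j$. The members of $\mathcal S'$ are the sets that are maximal under inclusion among the $G_j$, $j\in J$. One of them is $G_q$, since $G_q\subseteq G_j$ would imply $F_q\subseteq F_j$. It is the last member, and we declare it free if $F_q$ is free or $h_q\notin F_1$.

**Lemma 7.** *If $r\ge2$, then $\delta(\mathcal S)\le\delta(\mathcal S')$.*

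*Proof.* By Lemma 6 we may assume that $F_1$ is the only terminal member. Let $h=h_1$, let $\eta\in\{0,1\}$ be the parity of $\sum_{i\in R}\bar x_i$, and let $Z=\{\bar x_h=\eta\}$. By Lemma 5, every $f\in U(Z)$ equals $(\bar x_h-\eta)s$ with $s\in L(F_1\setminus\{h\})$. Since $\partial_Rf=\pm2^{|R|-1}s$, Facts 1 and 2 give $s\in V(\mathcal S')$. Therefore

$$\dim U(Z)\le\dim V(\mathcal S').$$

Let $S$ be a largest set strictly shattered by the admissible functions of $\mathcal S'$. These functions ignore $x_h$ and $x_R$, so we may assume that $x_h=1$ and $x_R=0$ throughout $S$. Every sign pattern on $S$ is realized by a nowhere vanishing function $s=\sum_js_j$ that is strictly admissible for $\mathcal S'$, with summands $s_j\in L(G_j)$ as in Definition 4. The function

$$f=(\bar x_h-\eta)s=(\bar x_h-\tfrac12)s+\sum_j(\tfrac12-\eta)s_j$$

vanishes on $Z$ and equals $s$ on $S$.

Its first summand lies in $L(F_1)$ and is strictly balanced at $h$. The summand with index $j$ lies in $L(F_j)$. If $G_j$ is not free, this summand is strictly balanced at $h_j$, because $\eta$ is constant on $h_j$-lines. If $G_q$ is free but $F_q$ is not, then $h_q\in R$. In that case $s_q$ is constant on each $h_q$-line while $\eta$ takes both values, so the second condition of Lemma 4 holds. The remaining members receive the summand 0. Hence $f$ is strictly admissible, and Lemma 3 completes the proof. □

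**Proposition 1.** *If $\mathcal S$ has a free member or a head outside $F_1$, then $\delta(\mathcal S)=0$. Otherwise, $\delta(\mathcal S)\le|X_{(F_1\cap F_r)\setminus\{h_r\}}|$.*

*Proof.* Let $r=1$. If $F_1$ is free, every function in $L(F_1)$ is admissible. If not, every function in $L(F_1)$ that vanishes for $x_{h_1}=0$ is admissible, and these functions form a subspace of codimension $|X_{F_1\setminus\{h_1\}}|$.

For $r\ge2$ we use Lemma 7 and induction. Under the first hypothesis, $\mathcal S'$ has a free member. Otherwise its last member is $F_1\cap F_r$, with head $h_r$, and either conclusion for $\mathcal S'$ implies the stated bound. □

### 4.3 Two Nodes Outside the Last Family

From now on we may assume that all heads lie in $F_1$. The next zero set involves two nodes outside $F_1$.

**Proposition 2.** *Let $\mathcal S$ have no free member, and let all heads lie in $F_1$. Let $y$ and $t$ be nodes of $(F_2\cup\dots\cup F_r)\setminus F_1$ such that the first member containing $y$ strictly precedes the first member containing $t$. Then $\delta(\mathcal S)=0$ in each of the following cases:*

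*(i) no member contains both $y$ and $t$;*

*(ii) all nodes take at least three values.*

*Proof.* Let $F_p$ be the first member containing $y$. Put $h=h_1$, $z=h_p$, and $J=\{j:t\in F_j\}$. All indices in $J$ exceed $p$, so no member contains both $z$ and $t$. Moreover, $F_p$ is the only member that contains both $z$ and $y$. Define

$$W=\sum_{j\in J}L(F_1\cap F_p\cap F_j).$$

List the monomials $M_{a^1},\dots,M_{a^m}$ of $W$ as in Fact 3, and choose $j(i)\in J$ with $M_{a^i}\in L(F_1\cap F_p\cap F_{j(i)})$. For $x\in X$, let $i(x)$ be the largest $i$ with $M_{a^i}(x)=1$, and put

$$\theta(x)=\bar x_{h_{j(i(x))}}.$$

Then $\theta\in L(F_1\setminus\{h,z\})$. Further, define

$$\xi=\bar x_h+\theta,\quad A=\mathbf 1[\bar x_y=\bar x_z]\quad\text{in case (i)},$$

$$\xi=\hat x_h,\quad A=\mathbf 1[\hat x_y=\hat x_z]\quad\text{in case (ii)}.$$

In both cases $\xi$ takes the values $\theta$ and $\theta+1$ on every $h$-line. Let $\varphi=\xi-A-\bar x_t$ and $Z=\{\varphi=0\}$.

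*Step 1: every $f\in U(Z)$ equals $\varphi s$ for some $s$ independent of $x_h,x_y,x_t$.*

In case (i), fix all other variables. No member contains two of $h,y,t$, so $f=\gamma_1(x_h)+\gamma_2(x_y)+\gamma_3(x_t)$. The quantities $\xi,A,\bar x_t$ are two-valued functions of $x_h,x_y,x_t$, respectively. The triples $(\xi,A,\bar x_t)$ with $\varphi=0$ are

$$(1,1,0),\qquad(1,0,1),\qquad(2\theta,\theta,\theta).$$

Both values of each coordinate occur in this list. Since $f$ vanishes on $Z$, it follows that $\gamma_1,\gamma_2,\gamma_3$ depend only on $\xi,A,\bar x_t$, respectively. So $f$ is an affine function of this triple. It vanishes at three noncollinear points of the plane $\varphi=0$, and is therefore a multiple of $\varphi$.

In case (ii), fix all variables except $x_h,x_z,x_y,x_t$, and write $f=G(x_h,x_z)-H(x_z,x_y,x_t)$. For each $x_z$, the sum $A+\bar x_t$ takes all the values $0,1,2$. Vanishing on $Z$ thus gives

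$$G(x_h,x_z)=G(\hat x_h,x_z),\qquad H=G(A+\bar x_t,x_z).$$

Put $s_c(x_z)=G(c+1,x_z)-G(c,x_z)$ for $c=0,1$. Then $-\partial_tf=s_A(x_z)$, and by Fact 1 this does not depend on $x_z$ when $x_y$ is fixed. Choosing $x_y=\hat b$, we find that $s_1(b)=s_0(b')$ for all $b,b'\in X_z$ with $\hat b\ne\hat b'$. Since $\hat b$ has three possible values, $s_0$ and $s_1$ are one and the same constant $s$. Hence $f=\varphi s$.

*Step 2: $\dim U(Z)\le m$.*

Apply Fact 1 to $f=\varphi s$. From $\partial_hf=s$ we get $s\in L(F_1)$. From $\partial_tf=-s$ we get $s\in\sum_{j\in J}L(F_j)$, so $s$ is independent of $x_z$. Then $\partial_y\partial_zf=-2s$ gives $s\in L(F_p)$. By Fact 2, $s\in W$.

*Step 3: the strictly admissible functions in $U(Z)$ strictly shatter $m$ points.*

Given signs $\sigma_1,\dots,\sigma_m$, define

$$s_j=\sum_{i:j(i)=j}\sigma_i4^iM_{a^i}\quad(j\in J),\qquad s=\sum_{j\in J}s_j,\qquad\rho=\sum_{j\in J}(\theta-\bar x_{h_j})s_j.$$

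Consider a point $x$ and let $i=i(x)$. Since $\sum_{l<i}4^l<4^i/3$, we have $\sigma_is(x)>2\cdot4^i/3$. In $\rho(x)$ the term with index $i$ vanishes by the choice of $\theta$, so $|\rho(x)|<4^i/3$. Consequently,

$$|\rho|<|s|/2\ \text{ everywhere},\qquad\sigma_is(a^i)>0\ \text{ for all }i. \tag{4}$$

By adding small constants to the $s_j$, and changing $s$ and $\rho$ accordingly, we make each $s_j$ nowhere zero while preserving (4). Now

$$\varphi s=\underbrace{(\xi-\theta-\tfrac12)s+\rho}_{g_1}\;+\;\underbrace{(\tfrac12-A)s}_{g_p}\;+\;\sum_{j\in J}\underbrace{(\bar x_{h_j}-\bar x_t)s_j}_{g_j}.$$

Each $g_l$ lies in $L(F_l)$. On an $h$-line, $s$ and $\rho$ are constant and $g_1$ takes the values $\rho\pm s/2$. So $g_1$ is strictly balanced at $h$ by (4). Also, $g_p$ is strictly balanced at $z$, since $s$ is a nonzero constant on each $z$-line.

For $j\in J$, write $s_j^c=s_j|_{x_{h_j}=c}$ and put

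$$e_j=\bar x_{h_j}s_j^0-(1-\bar x_{h_j})s_j^1\in L(F_1\cap F_j).$$

The values of $g_j+\varepsilon e_j$ at $x_{h_j}=0,1$ are

$$(-\varepsilon s_j^1,\ s_j^1+\varepsilon s_j^0)\ \text{ if }\bar x_t=0,\qquad(-s_j^0-\varepsilon s_j^1,\ \varepsilon s_j^0)\ \text{ if }\bar x_t=1.$$

For small $\varepsilon>0$ they have opposite signs, and $g_1-\varepsilon\sum_je_j$ is still strictly balanced. By Lemma 4, $\varphi s$ is strictly admissible.

Finally, change the coordinate $x_h$ of each $a^i$, if necessary, so that $\varphi$ does not vanish there. This does not affect $s$. Since $\varphi$ does not depend on the chosen signs, (4) shows that the functions $\varphi s$ strictly shatter the resulting $m$ points. Lemma 3 gives $\delta(\mathcal S)=0$. □

### 4.4 Nodes with at Least Three Values

**Proposition 3.** *If all nodes take at least three values, then every system with $r\ge3$ members has defect 0.*

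*Proof.* We use induction on $r$. By Proposition 1 we may assume that no member is free and that all heads lie in $F_1$. If some member contains a node $t\notin F_1\cup F_2$, then Proposition 2(ii) applies with any $y\in F_2\setminus F_1$. So assume that all members lie in $F_1\cup F_2$.

In the construction of $\mathcal S'$ we then have $q=r$ and $R=F_r\setminus F_1\subseteq F_2$. Both $G_r$ and $G_2$ are members of $\mathcal S'$, the latter because it alone contains $h_2$. If $\mathcal S'$ has at least three members, Lemma 7 and induction finish the proof. If $h_r\notin G_2$, Lemma 7 and Proposition 1 do so. There remains the case

$$\mathcal S'=(G_2,G_r),\qquad u:=h_r\in C:=G_2\cap G_r.$$

Put $h=h_1$ and $z=h_2\in G_2\setminus G_r$. Choose $w\in G_r\setminus G_2$ and $y\in R$, and define

$$v=\hat x_y\prod_{i\in R\setminus\{y\}}\bar x_i,\qquad A=\mathbf 1[v=\hat x_z],\qquad B=\mathbf 1[v=\hat x_w\ne\hat x_u].$$

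Let $\mu=2$ where $\hat x_z=\hat x_w\ne\hat x_u$, and $\mu=1$ elsewhere. For fixed $x_{F_1}$, the function $v$ ranges over $\{0,1,2\}$, and $A+B$ takes exactly the values $0$ and $\mu$. Let $\varphi=\mu\bar x_h-A-B$ and $Z=\{\varphi=0\}$.

*Step 1: $U(Z)\subseteq\varphi L(C)$.*

By Lemma 5 with $\eta=(A+B)/\mu$, every $f\in U(Z)$ equals $\varphi s$ with $s\in L(F_1\setminus\{h\})$. Let $H_c\in L(F_1)$ be obtained from $(A+B)s$ by substituting $c$ for $v$. For $c=1,2$, apply $\partial_R$ to $f$, using the values $0$ and $c$ in coordinate $y$. The result is $H_0-H_c$. By Facts 1 and 2,

$$H_1-H_0,\ H_2-H_0\in L(G_2)+L(G_r). \tag{5}$$

We claim that $s$ is independent of $x_z$ and $x_w$. Fix the other variables. Restrict each of $x_z,x_w$ to the values 0, 1, and an arbitrary third value, which we label 2. It suffices to show that the nine values $s_{ij}$ of $s$ at $(\hat x_z,\hat x_w)=(i,j)$ agree.

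Regard $\mathbf H=(H_0,H_1,H_2)$ as an element of $\mathbb R^3/\mathbb R(1,1,1)$. By (5), it is the sum of a function of $i$ and a function of $j$. After a simultaneous permutation of the labels $0,1,2$ we may assume that $\hat x_u=0$. In terms of the unit vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$, we then have

$$\mathbf H_{i0}=s_{i0}\mathbf e_i,\qquad\mathbf H_{ij}=s_{ij}(\mathbf e_i+\mathbf e_j)\quad(j=1,2).$$

The difference $\mathbf H_{i1}-\mathbf H_{i0}$ does not depend on $i$, that is,

$$(s_{01}-s_{00})\mathbf e_0+s_{01}\mathbf e_1=(2s_{11}-s_{10})\mathbf e_1=(s_{21}-s_{20})\mathbf e_2+s_{21}\mathbf e_1.$$

Any two unit vectors are linearly independent in the quotient. Hence

$$s_{00}=s_{01}=s_{21}=s_{20}=2s_{11}-s_{10}.$$

Exchanging the labels 1 and 2 gives

$$s_{00}=s_{02}=s_{12}=s_{10}=2s_{22}-s_{20}.$$

So all nine values agree, as claimed. It follows that

$$\partial_z(H_1-H_0)=2s,\qquad\partial_w(H_1-H_0)=\bigl(\mathbf 1[\hat x_u\ne0]+\mathbf 1[\hat x_u\ne1]\bigr)s.$$

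By (5) and Fact 1, these functions lie in $L(G_2)$ and $L(G_r)$, respectively. The factor in parentheses is nowhere zero and lies in $L(G_r)$. Thus $s\in L(C)$.

*Step 2: $\varphi s$ is strictly admissible for every nowhere vanishing $s\in L(C)$.*

We have

$$\varphi s=(\mu\bar x_h-\tfrac12)s+(\tfrac12-A)s-Bs,$$

with summands in $L(F_1)$, $L(F_2)$, and $L(F_r)$. The first two are strictly balanced at $h$ and $z$. To treat the third, let $v^+=(v+1)\bmod3$, and define

$$e=s|_{x_u=v^+}\ \text{ where }x_u=v,\qquad e=-s\ \text{ elsewhere}.$$

Then $e\in L(C\cup R)\subseteq L(F_2)\cap L(F_r)$. On a $u$-line, $v$ is constant, and $B$ vanishes at $x_u=v$. So $-Bs+\varepsilon e$ is a positive multiple of $s|_{x_u=v^+}$ at $x_u=v$, and a negative multiple of it at $x_u=v^+$. Moving $\varepsilon e$ from the second summand to the third, for small $\varepsilon>0$, therefore makes all three strictly balanced. Lemma 4 takes care of the other members.

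By the two steps, the strictly admissible functions are dense in $U(Z)$, and Lemma 3 applies. □

### 4.5 Exact Values and an Error Bound

We now translate the three propositions back to networks.

**Theorem 3.** *A network $\mathcal N$ with arbitrary finite alphabets satisfies*

$$\mathrm{VCdim}(\mathcal N)=\mathrm{Edim}(\mathcal N)=D(\mathcal N)$$

*under each of the following conditions.*

*(a) Some head lies outside $\mathrm{fa}(n)$.*

*(b) Two nodes outside $\mathrm{fa}(n)$ are nonadjacent in the moral graph.*

*(c) There are at least three maximal families, and all nodes take at least three values.*

*Proof.* By (2) and (3), it suffices to show that $\delta(\mathcal S_{\mathcal N})=0$. For (a) this is Proposition 1, and for (c) it is Proposition 3. Suppose that (b) holds and (a) fails. The two nodes share no family, so the first maximal families containing them are different. Proposition 2(i) applies. □

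**Corollary 1.** *The equalities of Theorem 3 hold in each of the following cases.*

1. *The nodes of the moral graph cannot be covered by two cliques.*
2. *The moral graph has treewidth less than $n/2-1$.*
3. *At least two nodes have no children.*
4. *Every node has at most $k$ parents, and $n>k^2+k+1$.*

*Proof.* If (b) fails, then $\mathrm{fa}(n)$ and its complement are cliques. One of them has at least $n/2$ nodes, which forces treewidth at least $n/2-1$. This proves the first two statements. A childless node other than $n$ is a head outside $\mathrm{fa}(n)$, which proves the third. If (a) fails, then every node lies in $\mathrm{fa}(n)$ or is a parent of a node in $P_n$, so $n\le k+1+k^2$. □

Example 1 shows that the treewidth threshold is optimal up to an additive constant, and that two maximal families do not suffice in (c). Theorem 2 with $p\ge2$ shows that no number of maximal families suffices for Boolean networks. However, the relative error decreases exponentially with this number.

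**Theorem 4.** *Let $\mathcal N$ have $r\ge2$ maximal families. If condition (a) fails, then*

$$D(\mathcal N)-\mathrm{VCdim}(\mathcal N)\le|X_{P_n\cap P_{h_r}}|\le\frac{D(\mathcal N)}{2^r+2}.$$

*In every case, therefore,*

$$\Bigl(1-\frac1{2^r+2}\Bigr)D(\mathcal N)\le\mathrm{VCdim}(\mathcal N)\le\mathrm{Edim}(\mathcal N)\le D(\mathcal N).$$

*Proof.* Suppose that (a) fails. The first inequality follows from (3) and Proposition 1, since $(F_1\cap F_r)\setminus\{h_r\}=P_n\cap P_{h_r}$. Comparing $V(\mathcal N)$ with its subspace $L(F_1)+L(F_r)$ gives

$$D(\mathcal N)\ge k_{h_r}\,|X_{P_n\cap P_{h_r}}|\,\bigl(|X_{F_1\setminus F_r}|+|X_{F_r\setminus F_1}|-1\bigr). \tag{6}$$

The set $F_1\setminus F_r$ contains $h_1,\dots,h_{r-1}$, and $F_r\setminus F_1$ is nonempty. So the last factor is at least $2^{r-1}+1$. □

For the network $\mathcal N_{p,2}$, the error term is $2^p=D(\mathcal N_{p,2})/6$. By Theorem 2 it is attained up to an additive term of $p+1$, even by the Euclidean dimension.

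## 5 Bounds for All Boolean Networks

For most Boolean networks, Theorem 4 already gives the factor $10/9$. Two shapes require a smaller upper bound than $D(\mathcal N)$.

**Definition 5.** For a Boolean network $\mathcal N$, the number $E(\mathcal N)$ is defined as follows.

1. If $n=1$, then $E(\mathcal N)=1$. If $n\ge2$ and $P_n=[n-1]$, then $E(\mathcal N)=2^{n-1}+E(\mathcal N^-)$, where $\mathcal N^-$ is obtained by deleting node $n$.
2. If $P_{n-1}=[n-2]$ and $P_n=[n-1]\setminus\{y\}$ for some $y\in[n-2]$, then $E(\mathcal N)=5\cdot2^{n-3}+m$. Here $m$ is the number of subsets of $I=[n-2]\setminus\{y\}$ that lie in $\mathrm{fa}(i)$ for some $i\le n-2$.
3. In all other cases, $E(\mathcal N)=D(\mathcal N)$.

**Theorem 5.** *Every Boolean network satisfies*

$$\tfrac9{10}E(\mathcal N)\le\mathrm{VCdim}(\mathcal N)\le\mathrm{Edim}(\mathcal N)\le E(\mathcal N).$$

The proof needs a separate lower bound for the second shape.

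**Lemma 8.** *In case 2 of Definition 5, the scores strictly shatter a set of at least $5\cdot2^{n-3}+m/2$ points.*

*Proof.* Put $z=n-1$, and let $\ell(x_I,x_y)$ be a score of the network on the first $n-2$ nodes. Divide $X$ into blocks of eight points according to the value $a$ of $x_I$. In block $a$, consider the functions

$$H(x_y,x_z)+g(x_z,x_n),$$

where $H-\ell(a,\cdot)$ is balanced at $z$ and $g$ is balanced at $n$. Any choice of one such function in each block yields a score of $\mathcal N$.

Fix a block and a value of $x_z$. On the three points $(x_y,x_n)=(1,0),(0,0),(0,1)$, the values have the form

$$H_1+g_0,\qquad H_0+g_0,\qquad H_0+g_1,\qquad\text{where }g_0g_1\le0.$$

Say that $(H_0,H_1)$ has *type* $(c,\sigma)\in\{0,1\}\times\{-1,1\}$ if $\sigma H_c>\max(0,\sigma H_{1-c})$. For type $(0,+)$, both patterns $(\pm,+,+)$ can be realized with $g_1=0$ and a suitable $g_0$. For type $(1,+)$, both patterns $(\pm,-,+)$ can be realized with a large $g_1>0$ and a suitable $g_0<0$. By symmetry, a pattern $(\sigma_1,\sigma_2,\sigma_3)$ can be realized from every vector of type $(c,\sigma_3)$, where $c=\mathbf 1[\sigma_2\ne\sigma_3]$.

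A sign pattern on the six chosen points of a block thus calls for types $(c,\sigma)$ at $x_z=0$ and $(c',\sigma')$ at $x_z=1$. Let $\mathbf e_0,\mathbf e_1$ be the unit vectors of $\mathbb R^2$, and let $\Lambda$ be large. If the two types differ, we take

$$H(\cdot,0)=\ell(a,\cdot)+\Lambda\sigma\mathbf e_c,\qquad H(\cdot,1)=\ell(a,\cdot)+\Lambda\sigma'\mathbf e_{c'}.$$

This has the required types and balance for every $\ell$. If the types agree, we replace the second vector by $\ell(a,\cdot)-\Lambda\sigma\mathbf e_{1-c}$. This works provided that

$$\sigma\ell(a,c)>0. \tag{7}$$

If we omit the point $(x_y,x_z,x_n)=(0,1,0)$, we can assign it a sign that makes the types differ. So five points of each block can be labeled arbitrarily for every $\ell$, and a sixth point costs at most one condition of the form (7).

Let $\mathcal T$ consist of the sets $T\subseteq I$ such that $T\subseteq P_y$, or $T$ is nonempty and $T\subseteq\mathrm{fa}(\max T)$. Suppose that a set $T$ counted by $m$ is not in $\mathcal T$. Then $T\subseteq P_i$ for some $i\in I$, and $T\cup\{i\}\in\mathcal T$. We recover $T$ from this set by deleting its largest element. Hence $|\mathcal T|\ge m/2$.

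We use six points in the blocks given by the incidence vectors $1_T$, $T\in\mathcal T$, and five points in the others. It remains to satisfy arbitrary conditions $\sigma_T\ell(1_T,c_T)>0$ for $T\in\mathcal T$. Put

$$\ell=\sum_{T\in\mathcal T}\sigma_T\beta^{|T|}\chi_T\prod_{i\in T}x_i,$$

where $\chi_T=(-1)^{x_y+c_T}$ if $T\subseteq P_y$, and $\chi_T=1$ otherwise. The terms with $T\subseteq P_y$ add up to a function in $L(\mathrm{fa}(y))$ that is balanced at $y$. The other terms with $\max T=i$ add up to a function in $L(\mathrm{fa}(i))$ that vanishes for $x_i=0$, and is thus balanced at $i$. So $\ell$ is a score. At $(1_T,c_T)$ only subsets of $T$ contribute, and for large $\beta$ the sign is $\sigma_T$. □

*Proof of Theorem 5.* We show by induction on $n$ that $\mathrm{Edim}(\mathcal N)\le E(\mathcal N)$ and that the scores strictly shatter at least $\frac9{10}E(\mathcal N)$ points. The theorem then follows from Lemma 1.

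*Case 1.* For $n=1$, the multiples of $2x_1-1$ represent all concepts and strictly shatter one point. Let $n\ge2$, and let $W^-$ be a space of dimension at most $E(\mathcal N^-)$ that represents the concepts of $\mathcal N^-$. Write $\log(P/Q)=\ell+g_n$, where $\ell$ is the log-likelihood ratio of the first $n-1$ nodes. If the two points of an $n$-line have the same label, this label is $\mathrm{sign}(\ell)$, because $g_n$ is balanced. Hence

$$W^-+(2x_n-1)L([n-1])$$

represents all concepts of $\mathcal N$: we take the second summand to be zero on these lines, and large with the appropriate sign on the others. The dimension is at most $E(\mathcal N)$.

Conversely, if the scores of $\mathcal N^-$ strictly shatter $S$, then those of $\mathcal N$ strictly shatter $(S\times\{1\})\cup(X_{[n-1]}\times\{0\})$. Indeed, $g_n$ may vanish for $x_n=1$ and be arbitrary for $x_n=0$. This adds $2^{n-1}$ points.

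*Case 2.* Here $D(\mathcal N)=6\cdot2^{n-3}$. Theorem 1 with $z=n-1$ and $Y=\{y\}$ gives $\mathrm{Edim}(\mathcal N)\le E(\mathcal N)$. Since $m\le2^{n-3}$, Lemma 8 provides at least $\frac{11}{12}E(\mathcal N)$ points.

*Case 3.* The upper bound is (2), and we need $\delta(\mathcal S_{\mathcal N})\le D(\mathcal N)/10$. We have $r\ge2$, and by Proposition 1 we may assume that all heads lie in $F_1$. The same proposition and (6) give the claim unless $|F_1\setminus F_r|=|F_r\setminus F_1|=1$. In that event $r=2$, $F_2=[n-1]$, and $F_1=[n]\setminus\{y\}$ for a node $y$ different from the head $n-1$. This is case 2. □

## 6 Conclusions and Open Problems

For all networks covered by Theorem 3, the embedding with one coordinate per monomial cannot be shortened by even one dimension, and a shattered set of the same size certifies this. Since $V(\mathcal N)$ contains the constants, the same exact values hold when unequal prior probabilities for the two labels are allowed.

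The exact dimensions of the remaining networks are still open in general. In each of them, the last node is a child of all other heads, and the nodes outside its family form a clique of the moral graph. If all alphabets have at least three letters, only networks with one or two maximal families remain. Among Boolean networks with $r\ge2$ maximal families, Theorems 2 and 4 place the supremum of $1-\mathrm{Edim}(\mathcal N)/D(\mathcal N)$ between $3/(4^r+2)$ and $1/(2^r+2)$. These numbers agree for $r=2$, and it would be interesting to know the value for larger $r$. We do not claim that the factor $10/9$ is optimal. Finally, our zero sets use the freedom to choose each row of a probability table independently. Whether the factor 2 can also be improved for reduced parameter collections is a question we leave open.
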